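# A Short Proof of the Semilocal Convergence of the Secant Method on a Restricted Domain

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the semilocal convergence theorem of Argyros, Shakhno and Yarmola for the Secant method with Lipschitz divided differences in Banach spaces. One bound on the difference of two consecutive divided differences yields both the invertibility of the next one and the size of the next residual. The convergence criterion, including the case of equality, and the error estimate are unchanged. We state two inequalities that the original proof uses without listing them, and we show by examples that the theorem is false if either is omitted. Under the same two inequalities, the argument also gives the version with a cubic majorant, without any assumption on second-order divided differences.

## 1. Introduction

Let $B_1,B_2$ be Banach spaces, let $\Omega\subset B_1$ be open, and let $F:\Omega\to B_2$. The Secant method approximates a solution of
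$$F(x)=0 \tag{1}$$
by the sequence
$$x_{n+1}=x_n-A_n^{-1}F(x_n),\qquad A_n=[x_n,x_{n-1};F],\qquad n=0,1,\dots, \tag{2}$$
where $[x,y;F]$ is a first-order divided difference.

Its semilocal convergence has been studied in several ways. Potra [1] obtained sharp error bounds by extending Pták's induction theorem to multidimensional rates of convergence; see also [2]. Hernández and Rubio [3] used systems of recurrence relations. Shakhno [4] applied Kantorovich's majorant principle [5] with quadratic and cubic majorants. Argyros, Shakhno and Yarmola [6] then required the full Lipschitz condition only on a subset $\Omega_0$ of $\Omega$. Our subject is their main result, [6, Theorem 1], on whose proof their other convergence theorems are modelled.

The proof in [6] rests on two separate operator estimates. It compares $A_{n+1}$ with $A_0$ to obtain invertibility, and with $A_n$ to bound the residual. The resulting quotient is then matched with a rational recurrence for the steps of a scalar sequence. Our induction uses only the estimate
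$$\|A_{n+1}-A_n\|\le m_n-m_{n+1},$$
where $A_0$ is normalized to the identity and $m_n$ is the $n$-th secant slope of the scalar majorant.

The argument remains a majorant argument, and its ingredients have precedents. Passing a bound for the inverse from one iterate to the next goes back to Kantorovich, and for the Secant method it belongs to the approaches of [1–3]. Bounding the residual by the value of the majorant is the device of Ferreira and Svaiter [7] for Newton's method; they still estimate the inverse and the linearization error separately. The simplification here comes from combining the two ideas, so that one inequality advances both bounds.

Section 2 states the hypotheses, including two that are tacit in [6]. Section 3 contains the proofs. Section 4 shows that the two tacit hypotheses cannot be dropped. Kurchatov's method, also studied in [6], is not considered.

## 2. Divided Differences and Convergence Conditions

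We write $U(x_0,r)$ and $\overline U(x_0,r)$ for the open and closed balls of $B_1$.

**Definition 1.** *A first-order divided difference of $F$ is a map $[\cdot,\cdot;F]:\Omega\times\Omega\to\mathcal L(B_1,B_2)$ such that*
$$[x,y;F](x-y)=F(x)-F(y),\qquad x,y\in\Omega. \tag{3}$$

The only outside result we need is the Banach lemma [5], in the following form.

**Lemma 1.** *Let $A,A'$ be bounded linear operators between two Banach spaces, with $A$ invertible, and let $0<m'\le m$. If $\|A^{-1}\|\le 1/m$ and $\|A'-A\|\le m-m'$, then $A'$ is invertible and $\|(A')^{-1}\|\le 1/m'$.*

**Proof.** The inverse is $\sum_{k\ge0}\big(A^{-1}(A-A')\big)^kA^{-1}$, whose norm is at most $\frac1m\sum_{k\ge0}(1-m'/m)^k=1/m'$. □

The conditions (C) of [6] are as follows.

**(c₁)** $F$ has a first-order divided difference on $\Omega$.

**(c₂)** $x_{-1},x_0\in\Omega$, the operator $A_0$ is invertible, $\|x_0-x_{-1}\|\le a$ and $\|A_0^{-1}F(x_0)\|\le c$.

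**(c₃)** There are $b<1$ and $\tilde p_0,\tilde{\tilde p}_0>0$ such that $\|A_0^{-1}(A_0-[x_0,x_0;F])\|\le b$ and, for all $u,z\in\Omega$,
$$\|A_0^{-1}([x_0,x_0;F]-[x_0,u;F])\|\le\tilde p_0\|u-x_0\|,$$
$$\|A_0^{-1}([x_0,u;F]-[z,u;F])\|\le\tilde{\tilde p}_0\|z-x_0\|.$$
The restricted domain is $\Omega_0=\Omega\cap U(x_0,\tilde r)$, where $\tilde r=(1-b)/(\tilde p_0+\tilde{\tilde p}_0)$.

**(c₄)** On $\Omega_0\times\Omega_0$, the map $A_0^{-1}[\cdot,\cdot;F]$ is Lipschitz in each argument with constant $p>0$. (In [6], $p$ is the larger of the constants for the two arguments.)

**(c₅)** $pa<1$ and $c\le\dfrac{(1-pa)^2}{4p}$.

**(c₆)** $\overline U(x_0,\bar r_0)\subset\Omega$, where $\bar r_0$ is the root of $(1-pa)t-pt^2=c$ in $(0,\bar r]$ and $\bar r=\dfrac{1-pa}{2p}$.

We make one further condition explicit.

**(c₇)** (i) $\bar r_0\le\tilde r$, and (ii) $\|A_0^{-1}(A_0-[x_0,x_0;F])\|\le pa$.

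**Remark 1.** Both parts of (c₇) are used in the proof of [6, Theorem 1], although its statement omits them. Formula (19) there uses $\bar r\le\tilde r$, which is stronger than (i), and formula (22) with $k=0$ uses (ii). Without them the printed statement is false, as Examples 1 and 2 show.

Part (ii) is automatic if $x_{-1}\in\Omega_0$ or if $b\le pa$. Part (i) will serve only to place the iterates in $\Omega_0$. Thus our proof also applies if (c₇) is replaced by the assumption that all iterates, including $x_{-1}$, lie in $\Omega_0$; compare [6, Remark 1].

## 3. Semilocal Convergence of the Secant Method

**Theorem 1.** *Assume (c₁)–(c₇). Then method (2) is well defined and converges to a solution $x_*\in\overline U(x_0,\bar r_0)$ of (1), and*
$$\|x_n-x_*\|\le t_n,\qquad n=-1,0,1,\dots, \tag{4}$$
*where*
$$t_{-1}=\bar r_0+a,\qquad t_0=\bar r_0,\qquad t_{n+1}=\frac{p\,t_nt_{n-1}}{1-pa-2p\bar r_0+p(t_n+t_{n-1})}. \tag{5}$$

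**Proof.** Multiplying $F$ and its divided difference by $A_0^{-1}$ changes neither the roots nor the iterates, so we assume $A_0=I$. Put
$$\delta=1-pa-2p\bar r_0\ge0,\qquad f(t)=\delta t+pt^2,\qquad m_n=\delta+p(t_n+t_{n-1}).$$
Then $m_0=1$ and $f(t_0)=c$, and (5) reads $m_nt_{n+1}=pt_nt_{n-1}$. Inductively $m_n>pt_{n-1}>0$, so $0<t_{n+1}<t_n$ for $n\ge0$. Moreover,
$$m_n(t_n-t_{n+1})=f(t_n),\qquad m_{n+1}(t_n-t_{n+1})=f(t_n)-f(t_{n+1}). \tag{6}$$
The first equality is (5) rearranged, and the second says that $m_{n+1}$ is a secant slope of $f$.

We claim that, for every $n\ge0$, the point $x_n$ lies in $\Omega_0$, the operator $A_n$ is invertible, and
$$\|x_n-x_{n-1}\|\le t_{n-1}-t_n,\qquad \|A_n^{-1}\|\le\frac1{m_n},\qquad \|F(x_n)\|\le f(t_n). \tag{7}$$
For $n=0$ this is (c₂). Suppose it holds up to $n$. Then
$$\|x_{n+1}-x_n\|\le f(t_n)/m_n=t_n-t_{n+1}.$$
Adding the steps gives $\|x_{n+1}-x_0\|<\bar r_0$, so $x_{n+1}\in\Omega_0$ by (c₆) and (c₇)(i). We pass from $A_{n+1}$ to $A_n$ through $[x_n,x_n;F]$. By (c₄), together with (c₇)(ii) when $n=0$,
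$$\|A_{n+1}-A_n\|\le p(t_n-t_{n+1})+p(t_{n-1}-t_n)=m_n-m_{n+1}. \tag{8}$$
Lemma 1 now shows that $A_{n+1}$ is invertible with $\|A_{n+1}^{-1}\|\le1/m_{n+1}$. By (2) and (3) we have $F(x_{n+1})=(A_{n+1}-A_n)(x_{n+1}-x_n)$, so (8) and (6) also give
$$\|F(x_{n+1})\|\le(m_n-m_{n+1})(t_n-t_{n+1})=f(t_{n+1}).$$
This proves the claim.

By (7), $\sum_{k\ge n}\|x_{k+1}-x_k\|\le t_n$ for $n\ge-1$. Hence $x_n$ converges to a point $x_*\in\overline U(x_0,\bar r_0)$ satisfying (4). Also $\|F(x_n)\|\le m_n(t_n-t_{n+1})\to0$, because $m_n\le1$ and $\{t_n\}$ converges. The operators $[x_*,x_n;F]$ are uniformly bounded by (c₃). Letting $n\to\infty$ in
$$F(x_*)=F(x_n)+[x_*,x_n;F](x_*-x_n)$$
gives $F(x_*)=0$. □

The classical order of convergence can be read off from (5).

**Corollary 1.** *Under the hypotheses of Theorem 1, $t_n\to0$. If moreover $c<(1-pa)^2/(4p)$, then $\|x_n-x_*\|\le\theta^{\varphi^n}/p$ for some $\theta\in(0,1)$, where $\varphi=(1+\sqrt5)/2$.*

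**Proof.** By (6), $pt_n^2\le f(t_n)\to0$. If the inequality for $c$ is strict, then $\delta>0$ and $u_n=pt_n/(\delta+pt_n)<1$. By (5),
$$m_n(\delta+pt_{n+1})=(\delta+pt_n)(\delta+pt_{n-1}),$$
so $u_{n+1}=u_nu_{n-1}$. Choose $\theta\in(0,1)$ with $u_n\le\theta^{\varphi^n}$ for $n=-1,0$. Since $\varphi^2=\varphi+1$, this inequality holds for all $n$. Finally, $pt_n\le u_n$ because $\delta+pt_n\le1$. □

In [6, Theorem 2], a cubic majorant is used under a Lipschitz condition, with constant $q$, on the second-order divided difference. The argument above shows that this condition is unnecessary.

**Theorem 2.** *Assume (c₁)–(c₄). Let $q\ge0$ be any number, and put*
$$h(t)=-qt^3-(p+qa)t^2+(1-pa-qa^2)t.$$
*Suppose that $\bar r_0>0$ satisfies $h(\bar r_0)=c(1-qa^2)$ and $h'(\bar r_0)\ge0$, that $\overline U(x_0,\bar r_0)\subset\Omega$, and that (c₇) holds with this $\bar r_0$. Then the conclusions of Theorem 1 hold with $t_{-1}=\bar r_0+a$, $t_0=\bar r_0$ and*
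$$t_{n+1}=t_nt_{n-1}\,\frac{\alpha-q(t_n+t_{n-1})}{\beta+\alpha(t_n+t_{n-1})-q(t_n^2+t_nt_{n-1}+t_{n-1}^2)}, \tag{9}$$
*where $\alpha=p+qa+3q\bar r_0$ and $\beta=h'(\bar r_0)$.*

**Proof.** Since $h'(\bar r_0)\ge0$, the number $\kappa=1-qa^2$ lies in $(0,1]$. Define $f$ by
$$\kappa f(t)=h(\bar r_0)-h(\bar r_0-t)=\beta t+\alpha t^2-qt^3,$$
and let $\kappa m_n$ be the denominator in (9). Then $f(t_0)=c$, and $m_n$ is the divided difference of $f$ at $t_n,t_{n-1}$. In particular $m_0=1$, because the divided difference of $h$ at $0,-a$ equals $\kappa$.

If $0<t_n\le\bar r_0$ and $0<t_{n-1}\le\bar r_0+a$, then both terms on the right of
$$\kappa m_n=\kappa f(t_n)/t_n+t_{n-1}\big(\alpha-q(t_n+t_{n-1})\big)$$
are positive. Inductively this gives $m_n>0$, $0<t_{n+1}<t_n$ and (6). Finally,
$$m_n-m_{n+1}=\frac{\alpha-q(t_{n-1}+t_n+t_{n+1})}{\kappa}\,(t_{n-1}-t_{n+1})\ge p\,(t_{n-1}-t_{n+1}).$$
So the proof of Theorem 1 applies from (7) onward, with the equality in (8) replaced by $\le$. □

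## 4. Numerical Examples

In all three examples $B_1=B_2=\Omega=\mathbb R$ and
$$[x,y;F]=\int_0^1F'(y+s(x-y))\,ds.$$
If $F'$ has Lipschitz constant $L$, this divided difference has Lipschitz constant $L/2$ in each argument.

**Example 1.** *Condition (c₇)(i) cannot be omitted.* Let
$$F(x)=x-1-\big(\max\{x-\tfrac12,0\}\big)^2,\qquad x_0=0,\qquad x_{-1}=-\tfrac14.$$
Then $A_0=1$, and we may take $a=\frac14$, $c=1$, $b=0$ and $\tilde p_0=\tilde{\tilde p}_0=1$. Thus $\Omega_0=(-\frac12,\frac12)$. Since $F$ is affine there, (c₄) holds with $p=\frac18$. Condition (c₅) holds because $pa=\frac1{32}$ and $1\le2(31/32)^2$.

Hence (c₁)–(c₆) and (c₇)(ii) are satisfied. However, $F(x)\le-\frac12$ for $x\le\frac12$, and $F(x)=-(x-1)^2-\frac14$ for $x\ge\frac12$. Equation (1) has no solution.

**Example 2.** *Condition (c₇)(ii) cannot be omitted.* Let
$$F(x)=x-\tfrac9{32}-\big(\min\{x+1,0\}\big)^2,\qquad x_0=0,\qquad x_{-1}=-2.$$
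Then $A_0=\frac32$, and we may take $a=2$, $c=\frac3{16}$, $b=\frac13$ and $\tilde p_0=\tilde{\tilde p}_0=\frac23$. Again $\Omega_0=(-\frac12,\frac12)$ and $F$ is affine there. With $p=\frac19$ we obtain $\bar r=\frac72$ and $\bar r_0=\frac14<\tilde r$.

Hence (c₁)–(c₆) and (c₇)(i) are satisfied. The function $F$ is strictly increasing, so its only root is $x_*=\frac9{32}$. Then $|x_0-x_*|>\frac14=t_0$, and (4) fails.

**Example 3.** *Estimate (4) is attained* (compare the sharp bounds in [1]). Take $F=f$, the quadratic from the proof of Theorem 1, with $x_{-1}=t_{-1}$ and $x_0=t_0$. Conditions (c₁)–(c₇) hold with $b=pa$, $\tilde p_0=\tilde{\tilde p}_0=p$ and $\tilde r=\bar r$. By (6), $x_n=t_n$ for all $n$, and $x_*=0$.

## 5. Conclusions

Under the conditions of [6], completed by the two inequalities (c₇) used in its proof, the convergence and the sharp error estimate of the Secant method follow from estimate (8) and the Banach lemma. The induction needs no separate comparison with $A_0$, no recurrence for the scalar steps, no prior identification of the scalar limit, and no theory of rates of convergence. It covers the quadratic and the cubic majorant using only first-order divided differences.
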